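# Almost Linear Speedup for Subset Selection up to the Square-Root Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection asks for at most $k$ of $n$ variables that maximize an objective. For a monotone objective with submodularity ratio $\gamma$, the parallel Pareto optimization method PPOSS reaches the approximation ratio $1-e^{-\gamma}$ in $O(k^2n/N)$ expected iterations on $N=o(n)$ processors. Faster sampling methods lose an additive $\epsilon$ and still take $k$ sequential steps. We propose a randomized method that, for any fixed $\epsilon>0$ and every $N$, reaches $1-e^{-\gamma}-\epsilon$ with high probability in $(n/N+\sqrt k)\,n^{o(1)}$ iterations, where an iteration consists of $N$ parallel evaluations. Almost linear total work and about $\sqrt k$ sequential steps are therefore attainable together. If $\gamma\ge 1/k$ and $N=n^i$, with $i$ between an absolute constant and $k$, a second method reaches $1-e^{-\gamma}$ itself in $O(\sqrt{k/i})$ iterations. For $k\le n^{1/3}$ and the objectives with $\gamma\ge\gamma_0$, where $\gamma_0\in(0,1)$ is fixed, the two methods together are optimal up to a factor $n^{o(1)}$ for every $N\le n^k$.

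## 1 Introduction

Choosing $k$ out of $n$ variables so as to optimize an objective is the common core of feature selection, sparse regression and experimental design. The problem is NP-hard [Natarajan, 1995]. Its objectives are usually monotone but often not submodular, and their distance from submodularity is measured by the submodularity ratio $\gamma$ [Das and Kempe, 2011]. The greedy algorithm achieves the ratio $1-e^{-\gamma}$, which polynomially many evaluations cannot improve by a constant in general [Harshaw *et al.*, 2019].

Pareto optimization achieves the same ratio [Qian *et al.*, 2015]. Qian et al. [2016] gave a parallel version, PPOSS, which needs $O(k^2n/N)$ expected iterations on $N=o(n)$ processors and $O(k^2/i)$ on $n^i$ processors.

Later work has followed two lines. The first saves evaluations. Stochastic greedy [Mirzasoleiman *et al.*, 2015; Khanna *et al.*, 2017] and biased Pareto optimization [Crawford, 2021] reach $1-e^{-\gamma}-\epsilon$ in expectation with $O(n\log(1/\epsilon))$ evaluations. They build the solution one variable at a time, so for fixed $\epsilon$ stochastic greedy takes $\Theta(n/N+k)$ iterations, and its speedup ends at $N=n/k$. The second line saves sequential rounds. For submodular objectives, $O(\log n)$ rounds suffice at fixed accuracy [Balkanski and Singer, 2018; Balkanski *et al.*, 2019; Ene and Nguyen, 2019], even with a linear number of evaluations [Fahrbach *et al.*, 2019]. These methods discard a variable once its gain is small, which is unsafe when gains can grow again. Qian and Singer [2019] go beyond submodularity, but under the stronger assumption of differential submodularity and with a weaker ratio.

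In this paper, we show that linear speedup can be continued far beyond $n/k$ processors, assuming nothing more than PPOSS does. For monotone objectives we prove that

(1) for every $N$ and every $\epsilon\ge n^{-o(1)}$, the ratio $1-e^{-\gamma}-\epsilon$ is reached with high probability in $(n/N+\sqrt k)\,n^{o(1)}$ iterations;

(2) if $\gamma\ge1/k$ and $N=n^i$, where $i\le k$ exceeds an absolute constant, the ratio $1-e^{-\gamma}$ is reached with high probability in $O(\sqrt{k/i})$ iterations;

(3) if $k\le n^{1/3}$ is large and $N\le n^i$, every constant ratio needs $\Omega(\sqrt{k/(i+\log k)})$ iterations, even when $\gamma$ is at least a fixed constant arbitrarily close to 1.

Result (1) is the main contribution. With $N=n/\sqrt k$, the bounds for PPOSS and stochastic greedy are $O(k^{5/2})$ and $O(k)$, while ours is $\sqrt k\,n^{o(1)}$. We know of no earlier method for this class that combines $n^{1+o(1)}$ evaluations with $k^{1-\Omega(1)}$ rounds for $k=n^{\Omega(1)}$. Results (2) and (3), with the evaluation lower bound of Peng and Rubinstein [2025], supply the rest of the trade-off between processors and time.

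Section 2 states the problem and recalls PPOSS. Section 3 presents the methods and their analysis, and Section 4 concludes.

## 2 Subset Selection

**Definition 1** (Subset Selection). *Let $V$ be a set of $n\ge2$ variables, let $1\le k\le n$, and let $f:2^V\to\mathbb R$ be monotone with $f(\emptyset)=0$. The task is to maximize $f(S)$ subject to $|S|\le k$. The optimal value is denoted by $OPT$.*

We write $f(x\mid A)=f(A\cup\{x\})-f(A)$ and $f_{\max}=\max_x f(\{x\})$.

**Definition 2** (Submodularity Ratio [Das and Kempe, 2011]). *Let $\gamma$ be the largest number in $[0,1]$ such that*
$$\sum_{x\in H}f(x\mid A)\ \ge\ \gamma\,\big(f(A\cup H)-f(A)\big)\qquad\text{whenever } |A|\le k-1,\ |H|\le k. \tag{1}$$

This is the quantity $\gamma_{\min}$ of [Qian *et al.*, 2016]. For $\gamma>0$, taking $A=\emptyset$ gives $f_{\max}\le OPT\le kf_{\max}/\gamma$. Our methods know neither $\gamma$ nor $OPT$.

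In one *iteration*, an algorithm with $N$ processors evaluates $f$ on at most $N$ sets, chosen from earlier results and its own randomness. We count iterations only. A *round* is such a batch without the size limit. A procedure with $W$ evaluations in $R$ rounds takes at most $W/N+R$ iterations.

### 2.1 The PPOSS Method

PPOSS keeps an archive of solutions that are non-dominated with respect to value and size. In each iteration it picks one of them, and every processor evaluates a copy in which each bit has been flipped with probability $1/n$. Theorem 1 of [Qian *et al.*, 2016] bounds the expected number of iterations to reach $(1-e^{-\gamma})\cdot OPT$ by

- $2ek^2n/N$ if $N=o(n)$;
- $O(k^2/i)$ if $N=\Omega(n^i)$ with $1\le i\le k$;
- $O(1)$ if $N=\Omega(n^{\min\{3k-1,n\}})$.

With high probability, no mutation in the first $k$ iterations flips more than $O(\log(nN))$ bits. PPOSS therefore needs $\Omega(k/\log(nN))$ iterations even for $f(S)=|S|$, and result (1) requires a different method.

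## 3 Recursive Batch Selection

The method adds variables in large random batches and learns the sampling distribution $p$ by multiplicative weights. About $w$ updates suffice if no variable gains more than $w$ times the target rate. The obstacle is the *heavy* variables, which gain more.

A sequential process could pick up heavy variables between its draws from $p$. Along $m$ draws it would need only about $m/w$ of them. Since Eq. (1) holds for every small set $H$, and not only for an optimal one, finding an equally good set afterwards is a smaller instance of the same problem. That instance can be solved on a random sample of the variables. If the batch still fails, we descend through shorter batches to sets at which heavy variables contribute little and $p$ is poor, and we update $p$ there. Roughly, a call makes $w$ recursive calls with budget $k/w^2$ on $n/w$ variables each. This leads to $\sqrt k$ rounds and $n$ evaluations.

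We borrow random sequences from [Karp *et al.*, 1988], subsampling from [Mirzasoleiman *et al.*, 2015], and the weight update from the multiplicative weights method [Arora *et al.*, 2012]. Using a sample to certify that few violators remain goes back to Clarkson [1995]. The new ingredients are the recursion on heavy variables and the descent.

Given $\epsilon\in(0,1)$, set
$$\eta=\frac{\epsilon}{20},\quad \Lambda=\Big\lceil \frac{10\ln n}{\eta}\Big\rceil,\quad K=\Lambda^2,\quad s=\max\big\{3,\big\lceil\sqrt{\log_\Lambda k}\,\big\rceil\big\},\quad \lambda=K^s,\quad w=\lambda^{5+\lceil\sqrt s\rceil}.$$
Note that $\lambda\ge\Lambda^6$ and $\lambda^s\ge k$. For $\ell\ge0$, set
$$m_\ell=Kw\lambda^\ell,\qquad d_\ell=K(K\lambda)^\ell,\qquad a_\ell=1-4\eta-\ell/\Lambda .$$
A batch of level $\ell$ has $m_\ell$ draws, may use $d_\ell$ extra variables, and must gain at relative rate $a_\ell$. All calls share a guess $\beta\in[\eta,1]$ for $\gamma$.

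---

**Algorithm 1** Select$(S,U,b,\theta)$

**Input**: a current set $S$, candidates $U$, a budget $b$ and a target value $\theta$
**Output**: $S$ extended by at most $b$ variables of $U$
**Process**:

1. If $|U|\le b$, return $S\cup U$.
2. If $b<wm_1$, add a variable of $U$ with the largest gain, $b$ times, and return the result.
3. Let $L=\max\{\ell: wm_\ell\le b\}$, $J=\lfloor b/(m_L+d_L)\rfloor$ and $B=S$. Let $p$ be uniform on $U$.
4. Perform $2\lambda w$ *epochs*, each consisting of lines 5–9. Stop early after $J$ advances or when $f(B)\ge\theta$.
5. Let $\tau=(1-\eta)\beta(\theta-f(B))/b$, and draw a new sample tree (defined below).
6. Run Try at the root. If it succeeds, *advance* $B$ to its output and end the epoch.
7. Let $v$ be the root. While $v$ is not a leaf, run Try at its children from left to right until one fails, and move $v$ to that child. If none fails, abandon the epoch.
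8. Let $A_1,\dots,A_{m_0}$ be the sets recorded at the leaf $v$. Evaluate $A_t\cup\{x\}$ for all $t$ and all $x\in U$. If one has value at least $f(B)+m_L\tau$, *advance* $B$ to it and end the epoch.
9. *Update*: multiply each $p(x)$ by $e^{\eta y(x)/w}$ and normalize, where
$$g_t(x)=\frac{f(x\mid A_t)}{\tau},\qquad y(x)=\frac1{m_0}\sum_{t=1}^{m_0}\min\{g_t(x),w\}.$$
10. After the last epoch, return $B$.

---

The *sample tree* is a complete $\lambda$-ary tree of height $L$, with leaves at height 0. Each leaf receives $m_0$ draws $x_1,\dots,x_{m_0}$ from $p$. Each node $v$ of height $\ell$ receives a set $Z_v$ formed by $\lceil\Lambda^4m_{\ell+1}|U|/b\rceil$ uniform draws from $U$. All draws are independent. Let $R_v$ be the set of draws from $p$ in the subtree of $v$, so that $|R_v|\le m_\ell$. Let $U_v$ be the union of the sets $Z_u$ in that subtree, including $Z_v$.

Each node $v$ has a *start set* $S_v$. The root starts from $B$, a first child starts from the start set of its parent, and any other child starts from the output of Try at its left neighbor.

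---

**Algorithm 2** Try$(v)$, for a node $v$ of height $\ell$

**Process**:

1. If $\ell\ge1$, let $A=S_v\cup R_v$ and $\theta_v=f(S_v)+a_{\ell-1}m_\ell\tau$. Then repeat $K$ times: $A\leftarrow\text{Select}(A,U_v,\lambda d_{\ell-1},\theta_v)$.
2. If $\ell=0$, let $A=S_v$, and for $t=1,\dots,m_0$ do the following.
   - While some $z\in Z_v$ has $f(z\mid A)\ge w\tau$ and fewer than $K$ variables have been added by this rule at $v$, add the first such $z$ to $A$.
   - Record $A_t=A$, and add $x_t$ to $A$.
3. Output $A$. The node *succeeds* if $f(A)\ge f(S_v)+a_\ell m_\ell\tau$, and *fails* otherwise.

---

Algorithm 1 runs Try at only a few nodes. For the analysis, we fix independent random bits for every node in advance. The rules above then define the start set and the run of Try at *every* node, visited or not.

### 3.1 Almost Linear Speedup in the Number of Iterations

The main bound is Theorem 1. It rests on three lemmas, which control the sizes, the samples and the progress of one call.

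**Lemma 1.** *Consider a call with $|S|+b\le k$ that reaches line 3.*

(a) *We have $1\le L\le\min\{s,\eta\Lambda\}$, $m_L\le\eta b$ and $d_L\le\lambda m_L/w\le\eta m_L$. Moreover, $J<\lambda w$ and $Jm_L\ge(1-2\eta)b$.*

(b) *It makes at most $\lambda^3w$ recursive calls, each with budget at most $\lambda b/w^2$ and at most $\lambda^2|U|/w$ candidates.*

(c) *Let $v$ have height $\ell\ge1$. Every set built by Try at a proper descendant of $v$ contains $S_v$, and is contained in $S_v\cup R_v\cup F$ for some $F\subseteq U_v$ with $|F|\le\lambda d_{\ell-1}$. For a set recorded at a failed leaf, we can take $|F|<\lambda d_{\ell-1}$.*

(d) *The call adds at most $b$ variables, all from $U$. Its recursive calls again satisfy $|S|+b\le k$, and the sets in line 8 satisfy $|A_t|\le k-1$.*

*Proof.* (a) From $\lambda^L\le b\le k\le\lambda^s$ we get $L\le s$ and $L\le\ln n\le\eta\Lambda$. Also, $m_L\le b/w\le\eta b$ and $d_L/m_L=K^L/w\le\lambda/w\le\eta$. The maximality of $L$ gives $J\le b/m_L<\lambda w$. Finally, $Jm_L\ge b/(1+\eta)-m_L\ge(1-2\eta)b$.

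(b) An epoch runs Try at no more than $1+\lambda L$ nodes. Hence there are at most $2\lambda w(1+\lambda L)K\le\lambda^3w$ recursive calls. Each budget is at most $d_L\le\lambda b/w^2$. Since $|U|>b$, rounding up at most doubles a sample size, and so
$$|U_v|\le\sum_{\ell=0}^L\lambda^{L-\ell}\cdot\frac{2\Lambda^4m_{\ell+1}|U|}{b}=\frac{2(L+1)\Lambda^4\lambda m_L|U|}{b}\le\frac{\lambda^2|U|}{w}.$$

(c) By induction on the budget, every recursive call adds at most its budget from its candidates. Thus Try at a node $u$ of height $j$ adds $R_u$ and at most $d_j$ extra variables from $U_u$. A failed leaf adds fewer than $d_0=K$ extra variables, because $K$ of them would gain $Kw\tau=m_0\tau$.

Now use induction on $\ell$. The descendant lies in the subtree of a child of $v$. The earlier children add at most $(\lambda-1)d_{\ell-1}$ extra variables. Within that subtree at most $d_{\ell-1}$ more are added, since $\lambda d_{j-1}\le d_j$ for all $j \ge 1$. For a failed leaf this last count is strict.

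(d) The count in (c) allows every recursive call its full budget. It shows that all sets of an epoch, including the sets $A_t\cup\{x\}$, have size at most $|B|+m_L+d_L$, and that $|A_t|$ is strictly below this bound. At most $J-1$ advances precede the epoch, and $J(m_L+d_L)\le b$. The claims follow. □

Let $c_0=w$, and let $c_\ell=m_\ell$ for $\ell\ge1$. We define $g_t$ and $y$ at every leaf by the formulas of line 9.

**Lemma 2.** *Conditioned on the history before an epoch, the following statements hold for all leaves $v$ simultaneously with probability at least $1-3n^{-5}$.*

(a) *Let $1\le t\le m_0$, and let $u$ be $v$ or an ancestor of $v$, of height $\ell$. If $Z_u$ contains no $x$ with $g_t(x)\ge c_\ell$, then $U$ contains fewer than $b/(\Lambda m_{\ell+1})$ such variables.*

(b) *If $v$ fails, then $\mathbb E_{x\sim p}[y(x)]\le1-3\eta$.*

*Proof.* The start set $S_v$ depends only on subtrees to the left of the path from the root to $v$. It is therefore independent of the draws at $v$ and of the sets $Z_u$ on that path.

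(a) A fixed subset of $U$ with at least $b/(\Lambda m_{\ell+1})$ variables is missed by $Z_u$ with probability at most $e^{-\Lambda^3}$.

If $u$ is a proper ancestor, then $A_t$ is independent of $Z_u$. There are at most $m_LL\le n^2$ such triples $(v,t,u)$.

If $u=v$, condition on $S_v$ and $x_1,\dots,x_{m_0}$. Then $A_t=S_v\cup\{x_1,\dots,x_{t-1}\}\cup F$ with $|F|\le K$. We take a union bound over all $v$, $t$ and $F$, which gives at most $m_L(n+1)^K\le n^{2K+1}$ cases.

Since $\Lambda\ge200\ln n$, each of the two union bounds is at most $n^{-5}$.

(b) Let $Y_t=\min\{g_t(x_t)/w,1\}$ and $\mu_t=\mathbb E_{x\sim p}[\min\{g_t(x)/w,1\}]$. The draw $x_t$ is independent of everything that determines $A_1,\dots,A_t$ and $Y_1,\dots,Y_{t-1}$. Because $e^{-\eta Y}\le1-(1-e^{-\eta})Y$ on $[0,1]$, the variable $\exp\sum_t\big((1-e^{-\eta})\mu_t-\eta Y_t\big)$ has mean at most 1. By Markov's inequality, except with probability $n^{-6}$,
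$$\eta(1-\eta/2)\sum_t\mu_t\ \le\ \eta\sum_tY_t+6\ln n\ \le\ \eta\sum_tY_t+\eta^2K/2 .$$
If $v$ fails, then $\sum_tY_t<a_0m_0/w=(1-4\eta)K$. Hence
$$\mathbb E_{x\sim p}[y(x)]=\frac1K\sum_t\mu_t\le\frac{1-3.5\eta}{1-\eta/2}\le1-3\eta .$$
There are at most $n$ leaves, so a union bound completes the proof. □

Call Select$(S,U,b,\theta)$ *solvable* if some $H\subseteq U$ with $|H|\le b$ satisfies $f(S\cup H)\ge\theta$. The *gap* of a set $A$ in this call is $G(A)=\max\{\theta-f(A),0\}$.

**Lemma 3.** *Let $\eta\le\beta\le\gamma$. With probability at least $1-bn^{-5}$, a solvable call with $|S|+b\le k$ returns a set $S'$ with*
$$G(S')\le e^{-(1-8\eta)\beta}\,G(S).$$

*Proof.* Fix a witness $H$. By Eq. (1) and monotonicity,
$$\sum_{x\in H}f(x\mid A)\ge\beta\,G(A)\qquad\text{for all }A\supseteq S\text{ with }|A|\le k-1. \tag{2}$$
In line 1 the returned set has gap zero. In line 2, by Eq. (2), each step multiplies the gap by at most $1-\beta/b$. For the remaining case we use induction on $b$.

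By Lemma 1(b), the budgets of the recursive calls sum to at most $\lambda^4b/w\le b/2$. Each call uses fresh randomness. Hence all solvable recursive calls meet their guarantee, except with probability $bn^{-5}/2$. The statements of Lemma 2 hold in all epochs, except with probability $6\lambda wn^{-5}\le bn^{-5}/2$. We assume both events from now on.

We first show that a failure certifies that no small completion exists. If Try$(v)$ is run at height $\ell\ge1$ and fails, then
$$f(S_v\cup R_v\cup F)<\theta_v\qquad\text{for all }F\subseteq U_v\text{ with }|F|\le\lambda d_{\ell-1}. \tag{3}$$
Otherwise, by monotonicity, all $K$ calls in Try$(v)$ would be solvable. Their initial gap is at most $m_\ell\tau$, and together they would multiply it by at most $e^{-K\eta/2}\le1/\Lambda$. The output would then have value at least $\theta_v-m_\ell\tau/\Lambda=f(S_v)+a_\ell m_\ell\tau$, which is a success.

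It follows that no epoch is abandoned. Indeed, if all children of a failed node $v$ succeeded, the last output would have value at least $f(S_v)+\lambda a_{\ell-1}m_{\ell-1}\tau=\theta_v$. By Lemma 1(c), this contradicts Eq. (3).

We next consider an epoch that reaches the update in line 9, and fix $t$. Since line 8 did not advance, $f(A_t\cup\{x\})<f(B)+m_L\tau$ for every $x\in U$. Thus $g_t(x)<m_L=c_L$ on $U$. As $m_L\tau\le\eta\,G(B)$, we also have $G(A_t)\ge(1-\eta)G(B)$. Eq. (2) and Lemma 1(d) now give
$$\sum_{x\in H}g_t(x)\ge b. \tag{4}$$

Let $u$ be the node of height $\ell<L$ on the path of the descent. This node has failed, and we claim that no $z\in Z_u$ has $g_t(z)\ge c_\ell$.

- For $\ell=0$, the failed leaf never reached its limit of $K$ extra variables. Its while loop therefore stopped because no such $z$ was left.
- For $\ell\ge1$, such a $z$ would give $f(A_t\cup\{z\})\ge f(S_u)+m_\ell\tau\ge\theta_u$. The strict bound in Lemma 1(c) leaves room for $z$, so this contradicts Eq. (3).

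Group the variables with $g_t(x)\ge w$ according to the interval $[c_\ell,c_{\ell+1})$ that contains $g_t(x)$. Lemma 2(a) yields
$$\sum_{x\in U:\ g_t(x)\ge w}g_t(x)\ \le\ \sum_{\ell=0}^{L-1}m_{\ell+1}\cdot\frac{b}{\Lambda m_{\ell+1}}\ \le\ \eta b .$$
Subtracting this from Eq. (4) and averaging over $t$ gives $\sum_{x\in H}y(x)\ge(1-\eta)b$. In particular, the mean of $y$ over $H$ is at least $1-\eta$.

We then bound the number of updates. By Lemma 2(b) and $0\le y\le w$, the logarithm of the normalizing factor in line 9 is at most
$$(e^\eta-1)(1-3\eta)/w\le\eta(1-2\eta)/w .$$
So each update raises $\frac1{|H|}\sum_{x\in H}\ln p(x)$ by at least $\eta^2/w$. This quantity starts at $-\ln|U|\ge-\ln n$ and is never positive. There are thus at most $w\eta^{-2}\ln n\le\lambda w$ updates.

Every other epoch advances. Since $J<\lambda w$, the call either reaches gap zero or makes $J$ advances. Each advance gains at least
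$$a_Lm_L\tau\ge(1-5\eta)(1-\eta)\,\beta m_L\,G(B)/b .$$
The bound $Jm_L\ge(1-2\eta)b$ finishes the proof. □

**Theorem 1.** *For every $\epsilon\in(0,1)$ and every number $N$ of processors, there is a randomized algorithm that, for every monotone $f$ with $f(\emptyset)=0$, returns with probability at least $1-n^{-4}$ a set $S$ with $|S|\le k$ and $f(S)\ge(1-e^{-\gamma}-\epsilon)\cdot OPT$. It always stops within*
$$T\le\Big(\frac nN+\sqrt k\Big)\,\Phi\quad\text{iterations, where}\quad \Phi=\Lambda^{O(1)}\exp\Big(O\big((\ln k)^{3/4}(\ln\Lambda)^{1/4}\big)\Big)$$
*and $\Lambda=\lceil200\epsilon^{-1}\ln n\rceil$. In particular, $\Phi=n^{o(1)}$ whenever $\epsilon\ge n^{-o(1)}$.*

*Proof.* The algorithm computes $f_{\max}$ and runs Select$(\emptyset,V,k,\theta)$ in parallel for all guesses
$$\beta\in\{\eta,2\eta,\dots\}\cap(0,1],\qquad\theta=(1+\eta)^jf_{\max},\quad 0\le j\le\log_{1+\eta}(k/\eta).$$
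It returns the best output. There are $\Lambda^{O(1)}$ guesses.

If $\gamma<\eta$, the claimed ratio is negative and there is nothing to prove. Otherwise some guess has $\gamma-\eta\le\beta\le\gamma$ and $(1-\eta)OPT\le\theta\le OPT$. That call is solvable. By Lemma 3, with probability at least $1-kn^{-5}$ its output has value at least
$$(1-e^{-(1-8\eta)\beta})\,\theta\ge(1-e^{-\gamma}-10\eta)\cdot OPT .$$

We now count the cost of one guess. Apart from its recursive calls, a call uses $O(w^3)$ rounds of $O(|U|)$ evaluations each. In line 2 this holds because $b<Kw^2\lambda\le w^3$. Otherwise, each of the at most $2\lambda w$ epochs runs at most $\lambda$ leaves and takes $O(\lambda m_0)$ rounds, including line 8.

By Lemma 1(b), a call at recursion depth $h$ has budget at most $k(\lambda/w^2)^h$, and budgets are at least 1. Hence $w^h\le\sqrt k\,\lambda^{h/2}$. Since $k\le\lambda^s$, this also forces $h\le\sqrt s$.

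There are at most $(\lambda^3w)^h\le\lambda^{4h}\sqrt k$ calls at depth $h$. Their candidate sets have total size at most $(\lambda^3w)^h(\lambda^2/w)^hn=\lambda^{5h}n$. Summing over $h$ and using $w=\lambda^{O(\sqrt s)}$, we obtain $\lambda^{O(\sqrt s)}\sqrt k$ rounds and $\lambda^{O(\sqrt s)}n$ evaluations. Finally,
$$\ln\lambda^{\sqrt s}=2s^{3/2}\ln\Lambda=O\big(\ln\Lambda+(\ln k)^{3/4}(\ln\Lambda)^{1/4}\big).\qquad\square$$

Independent restarts turn Theorem 1 into a bound on the expected time to reach the stated value, which is the form used for PPOSS. The additive $\epsilon$ is a real difference between the two theorems, although it may tend to zero. If the exact ratio is wanted as a fallback, the greedy algorithm can be run alongside, and it finishes within $O(kn/N+k)$ iterations.

### 3.2 Further Acceleration

With $n^i$ processors, evaluations are plentiful and the loss $\epsilon$ can be removed. We sample each variable from the distribution nearest to $p$ that makes enough progress, and simulate many such steps at once by rejection sampling. Speculative rejection sampling from product proposals is also used by Anari et al. [2025], for a different problem.

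Let $D$ denote the Kullback–Leibler divergence. We use the following result of Csiszár [1975]. If a closed convex set $C$ of distributions on a finite set contains some $u$ with $D(u\|p)<\infty$, then $D(\cdot\|p)$ has a unique minimizer $q$ on $C$, and
$$D(u\|p)\ge D(u\|q)+D(q\|p). \tag{5}$$

**Theorem 2.** *There is an absolute constant $i_0$ with the following property. If $N\ge n^i$ with $i_0\le i\le k$, a randomized algorithm stops within $O(\sqrt{k/i})$ iterations and, for every monotone $f$ with $f(\emptyset)=0$ and $\gamma\ge1/k$, returns with probability at least $1-1/n$ a set $S$ with $|S|\le k$ and $f(S)\ge(1-e^{-\gamma})\cdot OPT$.*

*Proof.* Fix an integer $j\in[1,k]$, and let $m=\lceil\sqrt{k/j}\rceil$, $\kappa=(\ln n)/m$ and $\xi=1/(33k^3)$. Suppose for now that we know $\beta\in[\gamma-\xi,\gamma]$ and $\theta\in[(1-\xi)OPT,OPT]$.

We first describe a sequential process. Let $C(A)$ be the set of distributions $q$ on $V$ with
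$$\mathbb E_{x\sim q}[f(x\mid A)]\ge\tfrac\beta k\,(\theta-f(A)).$$
Let $u$ be uniform on an optimal set of exactly $k$ variables. By Eq. (1), $u\in C(A)$ whenever $|A|\le k-1$.

Start from $A=\emptyset$ and the uniform distribution $p$, and make $k$ steps. A step computes the minimizer $q$ of $D(\cdot\|p)$ on $C(A)$ and adds a draw $x\sim q$ to $A$. If $D(q\|p)>\kappa$, the step is a *reset* and also replaces $p$ by $q$. Initially $D(u\|p)\le\ln n$, so by Eq. (5) there are fewer than $m$ resets.

Each step multiplies the expectation of $\theta-f(A)$ by at most $1-\beta/k$. Moreover,
$$e^{-\gamma}-(1-\gamma/k)^k\ge e^{-\gamma}\big(1-e^{-\gamma^2/(2k)}\big)\ge\frac{\gamma^2}{4ek}\ge3\xi .$$
The final set thus has expected value at least $(1-(1-\beta/k)^k)\theta\ge(1-e^{-\gamma}+\xi)\cdot OPT$. Its value never exceeds $OPT$, so it reaches $(1-e^{-\gamma})\cdot OPT$ with probability at least $\xi$.

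We next cut the process into *blocks*. Within a block, let $\rho$ be the product of $q(x)/p(x)$ over the non-reset steps so far. The block ends after a reset, after $m$ steps, at the end of the process, or as soon as $\rho>n^4$. The last case is an *overflow*. At most $m+k/m$ blocks do not overflow.

Conditioned on the state at the start of a block, its final $\rho$ satisfies $\mathbb E[\ln\rho]\le m\kappa=\ln n$ and $\mathbb E[1/\rho]\le1$. Since $\ln\rho\ge-1/(e\rho)$ always holds,
$$4\ln n\cdot\Pr[\text{overflow}]-1/e\le\ln n .$$
Hence a block overflows with probability below $0.4$.

Let $Q$ be the law of the sequence drawn in the next block. A *proposal* chooses a length $\ell$ uniformly from $\{1,\dots,m\}$, draws $x_1,\dots,x_{\ell-1}$ from $p$, and draws $x_\ell$ uniformly from $V$. Let $P$ be its law. Before the last step of a block there is no reset and $\rho\le n^4$. Therefore $Q\le n^4\cdot mn\cdot P\le n^6P$.

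An *attempt* draws $n^6$ proposals, accepts each proposal $\pi$ with probability $Q(\pi)/(n^6P(\pi))$, and uses the first accepted one, if any. Computing $Q(\pi)$ requires only the values of $A$ joined with each proper prefix of $\pi$ and at most one further variable. An attempt thus needs at most $n^9$ non-adaptive evaluations.

Each proposal is accepted with probability exactly $n^{-6}$, and an accepted proposal has law exactly $Q$. So the attempts simulate the process exactly. Each attempt yields a non-overflowing block with conditional probability at least $0.6(1-1/e)>1/3$. By a Chernoff bound, $O(m+k/m+\ln(1/\xi))$ attempts finish the process, except with probability $\xi/2$.

We then perform $j$ attempts in one iteration. Until a reset occurs, $p$ does not change, so their proposals can be drawn in advance. An attempt has at most $n^6+1\le n^7$ outcomes. Making the evaluations for all possible sequences of outcomes costs at most $2n^{7(j-1)}n^9\le n^{10j}$. If a reset occurs, the remaining attempts of that iteration are discarded. The number of iterations is therefore at most
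$$m+O\big((m+k/m+\ln(1/\xi))/j\big)=O(m).$$
Cut off after this many iterations, a run succeeds with probability at least $\xi/2$.

Finally, we try all positive multiples $\beta\le1$ of $\xi$ and all positive multiples $\theta\le k^2f_{\max}$ of $\xi f_{\max}$. One of these pairs is as assumed above. We make $\lceil2\xi^{-1}\ln n\rceil$ independent runs for each pair, drop any run that needs a minimizer which does not exist, and return the best result. The failure probability is at most $1/n$. There are at most $n^c$ runs for an absolute constant $c$. Taking $i_0=2c+20$ and $j=\lfloor(i-c)/10\rfloor\ge i/40$ proves the theorem. □

Under the assumptions of Theorem 2, the bound $O(k^2/i)$ of PPOSS becomes $O(\sqrt{k/i})$. For any fixed $\delta\in(0,1]$ and large $k$, constant time is reached with $n^{\delta k}$ processors, compared with $n^{\min\{3k-1,n\}}$ for PPOSS.

### 3.3 The Speedup is Almost Optimal

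Peng and Rubinstein [2025] proved that, for $k=o(n)$, every randomized constant-factor approximation for monotone submodular objectives needs $n/\mathrm{polylog}(n)$ evaluations. These objectives have $\gamma=1$, so the term $n/N$ is necessary up to logarithmic factors.

Theorem 3 shows that the square-root term is necessary as well. Its instance is a smoothed minimum of shifted counts, adapted from the construction of Nemirovski [1994] for convex optimization. Revealing one hidden layer per round is also the approach of [Balkanski and Singer, 2018; Li *et al.*, 2020].

**Theorem 3.** *Fix $\sigma\in(0,1/4)$. Let $k$ be sufficiently large, $n\ge k^3$, and $N\le n^i$ for an integer $i\ge1$. Suppose that a randomized algorithm returns, with probability at least $1/2$, a feasible set of value greater than $4\sigma\cdot OPT$ for every monotone $f$ with $f(\emptyset)=0$ and $\gamma\ge1-2\sigma$. Then it needs $\Omega(\sqrt{k/(i+\log k)})$ iterations in the worst case, where the constant depends on $\sigma$.*

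*Proof.* Let
$$h=4(i+2),\quad E=\sigma^{-1}\ln(k/\sigma^3),\quad\Delta=h+E,\quad r=\lfloor\sqrt{\sigma k/\Delta}\rfloor .$$
One iteration is clearly needed, so we may assume $r\ge2$. We show that $r-1$ iterations do not suffice.

Let $M=\lfloor k/r\rfloor$ and $\zeta=\sigma^3/r$. Choose disjoint layers $O_1,\dots,O_r\subseteq V$ of size $M$ uniformly at random. Put $y_j(S)=|S\cap O_j|+j\Delta$, and let $\phi(S)$ be the solution $t$ of
$$\sum_{j=1}^r\max\{e^{\sigma(t-y_j(S))},\zeta\}=1. \tag{6}$$
The left side is continuous in $t$, and it increases strictly once it exceeds $r\zeta<1$. So the solution is unique, $\phi$ is monotone, and
$$\min_jy_j(S)-E\le\phi(S)\le\min_jy_j(S).$$
Define
$$g(S)=\phi(S)-\phi(\emptyset)+\sigma|S|/r,\qquad f(S)=\min\{g(S),M\}.$$
The union of the layers raises every $y_j$, and hence $\phi$, by $M$. Thus $OPT=M$.

We first bound the submodularity ratio. Fix $A$, let $t=\phi(A)$, and let $b_j$ be the $j$-th term of Eq. (6). Adding $x\in O_j\setminus A$ lowers the sum at $t$ by at least $(1-e^{-\sigma})b_j-\zeta$. Raising $t$ by $\delta$ multiplies the sum by at most $e^{\sigma\delta}$. Hence $\sigma\,\phi(x\mid A)\ge(1-e^{-\sigma})b_j-\zeta$, which gives
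$$g(x\mid A)\ge(1-\sigma)(b_j+\sigma/r).$$
A variable outside $A$ and outside all layers gains $\sigma/r$.

Now let $H$ be disjoint from $A$, and put $z_j=|H\cap O_j|$, $\delta=\phi(A\cup H)-t$ and $I=\{j:b_j>\zeta\}$. The terms outside $I$ cannot decrease, so
$$\sum_{j\in I}b_je^{\sigma(\delta-z_j)}\le\sum_{j\in I}b_j .$$
Using $e^x\ge1+x$ and $\sum_{j\in I}b_j\ge1-r\zeta\ge1-\sigma$, we get $(1-\sigma)\delta\le\sum_jb_jz_j$. Therefore
$$\sum_{x\in H}g(x\mid A)\ge(1-\sigma)^2\big(g(A\cup H)-g(A)\big).$$
Truncation at $M$ preserves this inequality, because $\sum_x\min\{\alpha_x,c\}\ge\min\{\sum_x\alpha_x,c\}$ for nonnegative numbers. So $f$ has $\gamma\ge1-2\sigma$.

We then show that the layers stay hidden. Every set of size at least $k/\sigma$ has value $M$. If $|S\cap O_a|\le h$, then $\phi(S)\le a\Delta+h$, and all terms of Eq. (6) with $j>a$ equal $\zeta$ at the solution.

Fix the algorithm's random bits, and consider a simulated run. In iteration $a$, answer $M$ for sets of size at least $k/\sigma$. For smaller sets, compute the answer with the terms $j>a$ replaced by $\zeta$. The number $\phi(\emptyset)$ does not depend on the layers, so the sets chosen in iteration $a$ depend only on $O_1,\dots,O_{a-1}$. Regard the output as a set chosen in iteration $r$.

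A set of size below $k/\sigma$ chosen in iteration $a$ contains more than $h$ variables of $O_a$ with probability at most
$$\Big(\frac{k^2}{\sigma(n-k)}\Big)^h\le n^{-h/4}=n^{-i-2},$$
since $n\ge k^3$ and $k$ is large. By a union bound over at most $rN$ sets, this never happens, except with probability $1/n$. The simulated run then coincides with the real one, and the output $S$ satisfies $\phi(S)\le r\Delta+h$. Since $\phi(\emptyset)\ge\Delta-E=h$,
$$f(S)\le r\Delta+\sigma k/r\le2\sigma k/r\le4\sigma M .$$
Averaging over the random bits, some fixed choice of layers leaves the algorithm a success probability of at most $1/n$. □

**Corollary 1.** *Fix $\gamma_0\in(0,1)$ and $0<\alpha<1-e^{-\gamma_0}$. Let $k\le n^{1/3}$ be sufficiently large, $1\le N\le n^k$, and $i=\max\{1,\lceil\log_nN\rceil\}$. The least number of iterations that achieves ratio $\alpha$ with probability $2/3$ on all monotone objectives with $\gamma\ge\gamma_0$ is*
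$$\Big(\frac nN+\sqrt{\frac ki}\Big)\,n^{\pm o(1)} .$$
*For $i\ge\log k$, it is $\Theta(\sqrt{k/i})$.*

*Proof.* For the upper bound, use Theorem 1 if $i<i_0+1$, and Theorem 2 with exponent $i-1$ otherwise. For the lower bound, combine the result of Peng and Rubinstein [2025] with Theorem 3, taking $\sigma<\min\{\alpha/4,(1-\gamma_0)/2\}$. □

## 4 Conclusion

For monotone subset selection, the ratio $1-e^{-\gamma}-\epsilon$ can be reached with $n^{1+o(1)}$ evaluations in $\sqrt k\,n^{o(1)}$ rounds for any fixed $\epsilon$. Almost linear speedup thus extends from $n/k$ to $n/\sqrt k$ processors. In the setting of Corollary 1, no algorithm can extend it by a polynomial factor, and our two methods are almost optimal for every number of processors up to $n^k$.

The results are asymptotic. The factor $\Phi$ is large at practical sizes, and we make no empirical claim. Two questions remain open: whether $\Phi$ can be made polylogarithmic, and whether the bound of Theorem 1 holds without the additive loss $\epsilon$.
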